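# Averaging Conformity Scores without Coverage Slack: A Sharp Fourth-Root Oracle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging $d$ conformity scores can shrink conformal prediction sets, but the weights have to be learned. We determine the cost of learning them. Our benchmark is the split conformal predictor that is given the best weight and uses the same $n$ calibration points and the same level $1-\alpha$, where $\alpha\le 1/4$. Let $S$ and $\sigma$ be the mean and standard deviation of its average set size over the calibration sample, and let $\delta=d\log(\alpha n)/\sqrt{\alpha n}$. Suppose that $\alpha n$ is large and $\delta$ is below a universal constant. For any label space and any finite set of weights, we construct a randomized predictor that has coverage at least $1-\alpha$ under exchangeability and expected size at most $S+C\sqrt\delta\,(S+\sigma)$ under every i.i.d. law. For $d\ge2$, no predictor that is valid under exchangeability improves the order $\sqrt\delta$. The excess size, relative to $S+\sigma$, can be made to vanish uniformly if and only if $\delta\to0$. Valid methods that output a level set of one weighted score can fail already when $d$ is of order $\log(\alpha n)$.

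## 1 Introduction

Conformal prediction [15] turns any score into prediction sets with finite-sample coverage. The size of these sets depends on the score. Luo and Zhou [11] proposed to average $d$ scores, with weights chosen to make the sets small. In model averaging, a method is judged by whether it does asymptotically as well as the best weight [7]. Here the corresponding question is whether a valid method can match the conformal predictor that knows the best weight and uses the same data and the same coverage level.

Available results leave this question open. The bounds in [11] shift the level of the benchmark by order $\sqrt{d\log n/n}$ and add a size error of order $K\sqrt{d\log n/n}$ for $K$ classes. A shift of this order can multiply the size of the benchmark by a large factor. Comparisons at the same level [10, 19] assume regularity of the distribution or of the models.

We answer the question without a shift and without regularity assumptions. For a weight $w$, let $S_w$ and $\sigma_w$ be the mean and standard deviation of the average size of its conformal set. We look for the smallest $\rho$ such that a valid predictor satisfies

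$$
\mathbb E|\widehat C(X)|\le \min_{w}\big\{S_w+\rho\,(S_w+\sigma_w)\big\}\tag{1}
$$

under every i.i.d. law. Put $k=\lfloor\alpha(n+1)\rfloor$, with $\alpha\le1/4$ and $k$ large. There are three main results.

1. **An Oracle Inequality at the Same Level.** For any finite set of weights, one predictor attains (1) with $\rho=C\sqrt{d\log k}\,/k^{1/4}$, provided this quantity is small. The label space is arbitrary, so the result covers regression, which [11] left open.

2. **A Matching Lower Bound.** For $d\ge2$, this order is optimal among predictors valid under exchangeability, including the logarithm. Thus the number of scores that can be averaged at vanishing cost is limited by $\sqrt k/\log k$, far below the limit suggested by uniform convergence. The term $\sigma_w$ cannot be deleted from (1) in general.

3. **Failure of a Single Learned Weight.** If $C\log K\le d\le k$, there are $K$-class problems with $S_w+\sigma_w\le3$ on which every valid method that outputs a level set of one weighted score has size at least $cK\sqrt{d/k}$.

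Section 2 describes the method and Section 3 states the results. Section 4 reviews related work and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Methodology

### 2.1 Conformal Prediction with a Fixed Weight

Let $N=n+1$. We observe $Z_l=(X_l,Y_l)$ for $l\le n$ and a test covariate $X_N$. The size $|\cdot|$ of a set of labels is its measure under a fixed $\sigma$-finite measure $\mu$, such as counting or Lebesgue measure. A possibly randomized predictor is *valid* if $\mathbb P(Y_N\in\widehat C(X_N))\ge1-\alpha$ whenever $Z_1,\dots,Z_N$ are exchangeable. Throughout, $k=\lfloor\alpha N\rfloor\ge8$, and $c,C$ are positive universal constants that may change between occurrences.

We are given a fixed measurable vector of scores $s(x,y)\in\mathbb R^d$ and a finite set $\mathcal W\subset\mathbb R^d$, such as a grid on the simplex. Finiteness only ensures that the minima below are attained, and no bound depends on $|\mathcal W|$. Let $\mathcal H$ consist of the rules

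$$
h_{w,q}(x)=\{y:\langle w,s(x,y)\rangle\ge q\},\qquad w\in\mathcal W,\quad q\in[-\infty,\infty].
$$

Write $\widehat C_{w,j}=h_{w,Q}$, where $Q$ is the $j$-th smallest of the $n$ weighted calibration scores, with $Q=-\infty$ for $j=0$. The usual split conformal predictor at level $1-\alpha$ is $\widehat C_{w,k}$. Define

$$
V_w=\mathbb E\big[\,|\widehat C_{w,k}(X_N)|\;\big|\;Z_1,\dots,Z_n\big],\qquad S_w=\mathbb EV_w,\qquad \sigma_w^2=\operatorname{Var}(V_w).
$$

Bounds involving an infinite $S_w$ or $\sigma_w$ are vacuous.

### 2.2 Data Splitting

It is convenient to let the test point occupy any position. Fix points $(x_l,y_l)$, $l\in[N]$, and suppose that only the label $y_i$ is hidden. Put

$$
A=\lceil17(d+1)\log k\rceil,\qquad \mathcal L=\{L\in\{4,8,16,\dots\}:2AL\le k\},\qquad j_L=k-AL.
$$

We assume $k\ge8A$, so that $\mathcal L$ is nonempty. For now fix a scale $L\in\mathcal L$.

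For $J\subseteq[N]$, let $e_J(h)$ count the indices $l\in J$ with $y_l\notin h(x_l)$. Let $u_J(h)$ be the sum of $|h(x_l)|$ over $l\in J$ after removing the $L$ largest terms, or all terms if $|J|\le L$. Ties are broken by index, and the removed indices are called *trimmed*. For a split $(R,R^c)$ of $[N]$, define

$$
\bar u_R(h)=\max\{u_R(h),u_{R^c}(h)\},\qquad b_R(J,t)=\min\{\bar u_R(h):h\in\mathcal H,\ e_J(h)\le t\},
$$

with $b_R(J,-1)=\infty$. Let $h_{R,t}$ attain $b_R(R,t)$. It is chosen by a fixed rule that uses only the covariates and the labels in $R$.

The two halves share an allowance of $j_L$ errors. We divide it so as to balance their sizes, using

$$
t(R,J)=\min\big\{t\in\{0,\dots,j_L\}:\ b_R(R,t)\le b_R(J,\,j_L-t-1)\big\}.\tag{2}
$$

The value $t=j_L$ always qualifies. This step lets fits on half the data compete with a predictor calibrated on all of it.

### 2.3 Averaging over Splits

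Let $R$ be a uniformly random subset of $[N]\setminus\{i\}$, and put $\hat t=t(R,R^c\setminus\{i\})$. The vote for a label $y$ and its inflated version are

$$
W_{i,L}(y)=\frac1L\,\mathbb E_R\sum_{t=\hat t}^{\hat t+L}\mathbf 1\big\{y\in h_{R,t}(x_i),\ i\text{ is not trimmed in }u_{R^c}(h_{R,t})\big\},
$$

$$
p_{i,L}(y)=\min\{1,(1+1/L)W_{i,L}(y)\}.\tag{3}
$$

### 2.4 The Weights of the Scales

A small $L$ inflates the vote more, while a large $L$ permits fewer errors. We combine the scales in a way that changes little when one label is revealed. For $t\in\{0,\dots,AL\}$ define

$$
\Lambda_J(j)=\min\Big\{\sum_{l\in[N]}|h(x_l)|:h\in\mathcal H,\ e_J(h)\le j\Big\},\qquad 
\kappa_{L,J}(t)=\big((1+4/L)^2\Lambda_J(j_L-t),\ t\big).
$$

We call these pairs *prices* and order them lexicographically, so they increase strictly with $t$. Let

$$
n_{L,J}(\kappa)=\#\{1\le t\le AL:\kappa_{L,J}(t)\le\kappa\},\qquad F_L(t)=\frac{\big((1+1/L)^t-1\big)_+}{k}.
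$$

With $J=[N]\setminus\{i\}$, set

$$
\hat\kappa=\min\Big\{\kappa:\sum_{L\in\mathcal L}F_L\big(n_{L,J}(\kappa)-1\big)\ge1\Big\},\qquad \pi_{i,L}=F_L\big(n_{L,J}(\hat\kappa)\big).\tag{4}
$$

The minimum exists because $F_L(AL-1)\ge1$. Neither (3) nor (4) uses $y_i$.

**Algorithm 1: Half-Sample Voting Conformal Prediction (HVCP).**

1. Draw $i$ uniformly from $[N]$, and swap the test point with the point in position $i$.
2. Compute $p_i(y)=\min\{1,\sum_{L\in\mathcal L}\pi_{i,L}\,p_{i,L}(y)\}$ from (3) and (4).
3. Draw $U$ uniformly from $[0,1]$, and return $\widehat C^{\rm HV}(X_N)=\{y:p_i(y)>U\}$.

## 3 Theoretical Analysis

### 3.1 Overview of the Results

**Validity.** On every data set, HVCP makes at most $k$ leave-one-out errors in expectation over its own randomness. Coverage then follows from exchangeability.

**Efficiency.** We first compare HVCP with $\widehat C_{w,k-\Delta}$, at a cost of a factor $1+O(d\log k/\Delta)$. Under i.i.d. sampling, the order statistics of ranks $k$ and $k-\Delta$ have nearly the same law when $\Delta\ll\sqrt k$. We can therefore remove the shift at a cost of order $\sigma_w\Delta/\sqrt k$. Balancing the two costs gives the fourth root. The shifts supplied by uniform convergence are at least of order $\sqrt k$, which is too large for this argument.

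### 3.2 Results by Vapnik–Chervonenkis Theory

The first lemma shows that a slight inflation of the vote absorbs the overfitting of any rule with values in a VC class.

**Lemma 1.** *Let $4\le L\le k$, and let $\mathcal F$ be a family of subsets of $[N]$ with VC dimension at most $v\le k$. Let $R$ be a uniformly random subset of $[N]$, and let $G$ be a random member of $\mathcal F$ that may depend on $R$. Put $g_i=\mathbb P(i\in G\mid i\notin R)$. If $b:=2\,\mathbb E|R\setminus G|\le k$, then*

$$
\sum_{i\in[N]}\big(1-(1+1/L)g_i\big)_+\le b+16vL\log k.
$$

### 3.3 Validity of HVCP

**Theorem 1.** *Let $\alpha\in(0,1)$ and $k\ge8A$, and suppose the data are exchangeable. Then*

$$
\mathbb P\big(Y_N\notin\widehat C^{\rm HV}(X_N)\big)\le k/N\le\alpha.
$$

*Moreover, for every $w\in\mathcal W$ and every integer $\Delta\in[8A,k]$,*

$$
\mathbb E|\widehat C^{\rm HV}(X_N)|\le\Big(1+\frac{52A}{\Delta}\Big)\,\mathbb E|\widehat C_{w,k-\Delta}(X_N)|.
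$$

### 3.4 Consistency of HVCP

From now on $\alpha\le1/4$, and

$$
\delta=\frac{d\log k}{\sqrt k}.
$$

**Theorem 2.** *Suppose the data are i.i.d. and $\delta\le c$. Then for every $w\in\mathcal W$,*

$$
\mathbb E|\widehat C^{\rm HV}(X_N)|\le S_w+C\sqrt{\delta S_w\sigma_w}+C\delta\,(S_w+\sigma_w).
$$

*In particular, (1) holds with $\rho=C\sqrt\delta$.*

The method adapts to $\sigma_w$ without knowing it. For fixed $d$ and $\alpha$, the relative excess is $O(n^{-1/2}\log n)$ when $\sigma_w/S_w=O(n^{-1/2})$. It is $O(n^{-1/4}\sqrt{\log n})$ when $\sigma_w/S_w$ is merely bounded.

In classification, $\sigma_w$ can be replaced by a weak dependence on the number of classes.

**Corollary 1.** *Consider i.i.d. data with $K\ge2$ classes and counting measure, and put $S=\min_wS_w$.*

*(a) If $\delta\sqrt{\log K}\le c$, then $\mathbb E|\widehat C^{\rm HV}(X_N)|\le S+C\sqrt\delta\,(\log K)^{1/4}\max\{S,1\}$.*

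*(b) If $dK\log k\le ck$, then a valid modification of HVCP has expected size at most $S+C\sqrt{dK\log k/k}\,\max\{S,1\}$.*

### 3.5 Optimality of the Rate

**Theorem 3.** *(a) Let $d\ge2$, and let $M$ be an integer with $C\le M\le\sqrt k$. There are $d$ scores for a problem with $M+1$ classes, and a finite subset $\mathcal W$ of the simplex, with the following property. For every valid predictor $\widehat C$ there are an i.i.d. law and $w\in\mathcal W$ such that $1\le S_w\le9$, $\sigma_w\le2M/\sqrt k$, and*

$$
\mathbb E|\widehat C(X_N)|\ge S_w+c\min\Big\{1,\sqrt{dM\log M/k}\Big\}.
$$

*(b) Fix $\rho>0$, and suppose $\alpha N$ is an integer that is large enough in terms of $\rho$. There are a finite label space with a measure $\mu$, two scores and a finite subset $\mathcal W$ of the simplex such that every valid predictor has $\mathbb E|\widehat C(X_N)|>\rho\min_wS_w$ under some i.i.d. law.*

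Part (a) with $M=\lfloor\sqrt k\rfloor$ matches Theorem 2. With $M=K-1\le\sqrt k$, it matches Corollary 1(b) up to the logarithm. Part (b) shows that no bound proportional to $S_w$ alone holds on all label spaces.

### 3.6 Inconsistency of a Single Learned Weight

Call a predictor *single-weight* if its output always has the form $h_{\hat w,\hat q}(X_N)$. Here $\hat w\in\mathbb R^d$ and $\hat q$ may depend on the calibration data, on unlabeled covariates including $X_N$, and on extra randomness. All four methods studied in [11] have this form, whatever nominal level they use.

**Theorem 4.** *Let $K\ge4$ and $C\log K\le d\le k$. There are $d$ scores for a $K$-class problem, and a finite subset $\mathcal W$ of the simplex, with the following property. For every single-weight predictor with coverage at least $1-\alpha$ under all i.i.d. laws, there are an i.i.d. law and $w\in\mathcal W$ such that*

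$$
S_w+\sigma_w\le3\qquad\text{and}\qquad \mathbb E|\widehat C(X_N)|\ge cK\sqrt{d/k}.
$$

For example, take $K=k$ and $d=\lceil C\log k\rceil$. The worst-case size of a valid single-weight predictor on these problems is at least $c\sqrt{k\log k}$, while that of HVCP is at most $3+o(1)$.

### 3.7 Conclusion of Theoretical Results

Let $\rho^*$ be the infimum of all $\rho$ such that, for every label space, every $d$ scores and every finite $\mathcal W$, some valid predictor satisfies (1) under all i.i.d. laws. Theorems 2 and 3(a) give the following.

**Corollary 2.** *Let $\alpha\le1/4$, $d\ge2$ and $k\ge C$. Then $\rho^*\ge c\min\{1,\sqrt\delta\}$. If $\delta\le c$, then*

$$
\rho^*\asymp\frac{\sqrt{d\log k}}{k^{1/4}}.
$$

*As $k\to\infty$, we have $\rho^*\to0$ if and only if $d=o(\sqrt k/\log k)$.*

## 4 Related Work

The closest work is that of Luo and Zhou [11], from which we take the problem, the VC bound for weighted scores and the use of test covariates in the size objective. Yang and Kuchibhotla [19] introduced efficiency-first and validity-first selection. Their oracle inequality for the valid method assumes Hölder continuous quantile functions and Lipschitz widths. Liang, Zhu and Barber [10] obtain validity without splitting, and asymptotically optimal width under regularity conditions. Wu et al. [17] compare data reuse with splitting for finite libraries under a training-conditional guarantee. The distribution-free size bounds in [2, 4, 14, 18] carry a coverage slack of order at least $n^{-1/2}$. Hegazy et al. [8] preserve coverage by making the selection stable.

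Several ingredients of our proofs have precedents. Bousquet and Zhivotovskiy [3] showed that a small relaxation, abstention in their case, gives fast rates for VC classes without a margin assumption. Inflating the vote plays that role here. Montasser [13] and Hanneke and Shaeiri [6] analyze bagging through its leave-one-out errors. The step in Lemma 1 that restricts attention to frequently missed points follows Aden-Ali et al. [1]. Randomized votes of prediction sets appear in [5], and the geometric weights in (4) resemble the exponential mechanism [12]. Theorem 4 is an analogue of the suboptimality of selection in classical aggregation [9].

## 5 Conclusion and Discussion

Learning the weights of $d$ scores has a worst-case relative cost of order $\sqrt{d\log k}/k^{1/4}$ in the sense of (1), whenever this quantity is small. Attaining it requires, in general, combining prediction sets as well as scores. Our guarantees concern marginal coverage and expected size. The sets are randomized and need not be intervals in regression.

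Two questions remain.

1. **Computation.** HVCP averages over all splits, and its constants are conservative. We make no claim about its practical performance. An efficient version with a data-driven choice of $A$ would be useful.
2. **Many Classes.** For $K>\sqrt k$, Corollary 1(a) and Theorem 3(a) differ by a factor $(\log K)^{1/4}$. We do not know the exact dependence on $K$ in this range.

## A Proof of Lemma 1

Let $J\subseteq[N]$ be a fixed set with $p$ elements. By Sauer's lemma [16, Proposition 4.18], each of the families $\{F\cap J:F\in\mathcal F\}$ and $\{J\setminus F:F\in\mathcal F\}$ has at most $(p+1)^v$ members. Let $\epsilon_i=1$ for $i\in R$ and $\epsilon_i=-1$ otherwise. For $\lambda>0$ and a fixed set $F$,

$$
T_F:=|F\cap R|-(1+\lambda)|F\setminus R|=(1+\lambda/2)\sum_{i\in F}\epsilon_i-\lambda|F|/2.
$$

Since $\cosh x\le e^{x^2/2}$, we have $\mathbb Ee^{aT_F}\le1$ for $a=\lambda/(1+\lambda/2)^2$. Jensen's inequality gives, for either family,

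$$
\mathbb E\max_FT_F\le\frac{(1+\lambda/2)^2}{\lambda}\,v\log(p+1).\tag{5}
$$

The same bound holds with $R$ and $R^c$ interchanged.

Take $J=\{i:(1+1/L)g_i<1\}$, which is not random. We may assume $p\ge1$. Put $g_i'=\mathbb P(i\in G\mid i\in R)$, so that $\sum_i(1-g_i')=b$. Apply (5) to $F=J\setminus G$ with $\lambda=1$ and the halves interchanged:

$$
\sum_{i\in J}(1-g_i)-2\sum_{i\in J}(1-g_i')=2\,\mathbb E\big[|F\setminus R|-2|F\cap R|\big]\le\tfrac92v\log(p+1).
$$

On $J$ we have $1-g_i>1/(L+1)\ge1/(k+1)$. Using $\log(p+1)\le\sqrt p$, we get $p/(k+1)\le2k+4.5k\sqrt p$. Hence $\sqrt p\le6.5k(k+1)$, and $p+1\le k^6$ because $k\ge8$.

Now apply (5) to $F=G\cap J$ with $\lambda=1/L$:

$$
\sum_{i\in J}\big(1-(1+1/L)g_i\big)=\sum_{i\in J}(1-g_i')+2\,\mathbb ET_{G\cap J}\le b+2(9/8)^2Lv\cdot6\log k.
$$

The last term is at most $16vL\log k$. ∎

## B Preliminary Lemmas for the Theorems

Lemmas 2 and 3 hold for every fixed data set. We write $\Lambda=\Lambda_{[N]}$.

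### B.1 Bounds at One Scale

**Lemma 2.** *For every $L\in\mathcal L$,*

$$
\sum_i\big(1-p_{i,L}(y_i)\big)\le k,\qquad \sum_i\int p_{i,L}\,d\mu\le(1+4/L)\,\Lambda(j_L).
$$

*Proof.* Write $j=j_L$ and $t_R=t(R,R^c)$, and let $h^*$ attain $\Lambda(j)$. Note that $b_R=b_{R^c}$ and that $b_R(J,t)$ is nonincreasing in $t$. We first prove three properties of (2).

(i) *$t_R+t_{R^c}\le j$.* This is clear if $t_R=0$. Otherwise minimality gives $b_R(R,t_R-1)>b_R(R^c,j-t_R)$. So $j-t_R$ qualifies in the definition of $t_{R^c}$.

(ii) *$b_R(R,t_R)\le\bar u_R(h^*)$.* This is clear if $t_R\ge e_R(h^*)$. Otherwise $j-t_R-1\ge j-e_R(h^*)\ge e_{R^c}(h^*)$, and so

$$
b_R(R,t_R)\le b_R(R^c,j-t_R-1)\le\bar u_R(h^*).
$$

(iii) *If $i\notin R$ and $J=R^c\setminus\{i\}$, then $t_R\le t(R,J)\le t_R+1$.* Removing one label changes an error count by at most one, so

$$
b_R(R^c,t+1)\le b_R(J,t)\le b_R(R^c,t).
$$

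The right inequality shows that any value qualifying for $J$ also qualifies for $R^c$. If $t_R<j$, the left inequality gives

$$
b_R(R,t_R+1)\le b_R(R,t_R)\le b_R(R^c,j-t_R-1)\le b_R(J,j-t_R-2),
$$

so $t_R+1$ qualifies for $J$.

By (iii), the summation range in $W_{i,L}$ contains $\{t_R+1,\dots,t_R+L\}$ and is contained in $\{t_R,\dots,t_R+L+1\}$. Neither of these sets depends on $i$. From now on $R$ is uniform over all subsets of $[N]$.

**Coverage.** Let $\tau$ be uniform on $[L]$ and independent of $R$. Put $h=h_{R,t_R+\tau}$ and $G=\{l:y_l\in h(x_l)\}$. The set $G$ is cut out by an affine halfspace in $\mathbb R^d$, so it belongs to a family of VC dimension at most $d+1$. By (i),

$$
2\,\mathbb E|R\setminus G|\le2\,\mathbb E(t_R+\tau)\le j+L+1\le k.
$$

Let $r_i$ be the probability, given $i\notin R$, that $i$ is trimmed in $u_{R^c}(h)$. Then $\sum_ir_i\le2L$ and $W_{i,L}(y_i)\ge g_i-r_i$. Lemma 1 gives

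$$
\sum_i(1-p_{i,L}(y_i))\le j+L+1+16(d+1)L\log k+2(L+1)\le j+AL=k.
$$

**Size.** We may assume $\Lambda(j)<\infty$. By (ii) and (iii),

$$
\sum_i\int W_{i,L}\,d\mu\le\frac2L\,\mathbb E\sum_{t=t_R}^{t_R+L+1}u_{R^c}(h_{R,t})\le\Big(1+\frac2L\Big)\,2\,\mathbb E\bar u_R(h^*).
$$

Put $a_l=|h^*(x_l)|$. Let $H$ index the $L$ largest of these numbers, let $a=\min_{l\in H}a_l$, and let $u=\sum_{l\notin H}a_l$. Then $u+La\le\Lambda(j)$, and $u_J(h^*)\le\sum_{l\in J\setminus H}a_l$ for every $J$. Therefore

$$
2\,\mathbb E\bar u_R(h^*)\le u+\mathbb E\Big|\sum_{l\notin H}\epsilon_la_l\Big|\le u+\sqrt{au}\le u+La+\frac u{4L}\le\Big(1+\frac1{4L}\Big)\Lambda(j).
$$

Finally, $(1+\frac1L)(1+\frac2L)(1+\frac1{4L})\le1+\frac4L$ for $L\ge4$. ∎

### B.2 Bounds for the Combined Vote

**Lemma 3.** *We have*

$$
\sum_i(1-p_i(y_i))\le k,\qquad \sum_i\int p_i\,d\mu\le\min_{L\in\mathcal L}\,(1+13/L)\,\Lambda(k-2AL).
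$$

*Proof.* Drop the subscript $J$ when $J=[N]$. For $J=[N]\setminus\{i\}$ we have $\Lambda(j+1)\le\Lambda_J(j)\le\Lambda(j)$. Hence

$$
\kappa_L(t-1)<\kappa_{L,J}(t)\le\kappa_L(t),\qquad n_L\le n_{L,J}\le n_L+1.\tag{6}
$$

Let $\kappa^-$ be the least price with $\sum_LF_L(n_L(\kappa))\ge1$, and let $\kappa^+$ be the least price with $\sum_LF_L(n_L(\kappa)-1)\ge1$. They do not depend on $i$. By (6) and $F_L(AL-1)\ge1$,

$$
\kappa^-\le\hat\kappa\le\kappa^+\le\min_L\kappa_L(AL).
$$

**Coverage.** We have $\pi_{i,L}\ge F_L(n_L(\kappa^-))$, and these lower bounds sum to at least one. Normalizing them gives a probability vector $(\pi_L)$, independent of $i$, with $p_i\ge\sum_L\pi_Lp_{i,L}$. The first claim follows from Lemma 2.

**Size.** Put $B=\min_L(1+4/L)^2\Lambda(k-2AL)$. Suppose $\pi_{i,L}>0$ for some $i$. Then $\kappa_L(0)<\kappa_{L,J}(1)\le\hat\kappa\le\kappa^+$, so $(1+4/L)^2\Lambda(j_L)\le B$. For every such scale, Lemma 2 gives

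$$
\sum_i\int p_{i,L}\,d\mu\le\frac{B}{1+4/L}.\tag{7}
$$

Since $(1+1/L)^3\le1+4/L$, we have $F_L(t+3)\le(1+4/L)F_L(t)+4/(Lk)$ for every integer $t$. Thus, for all $i$,

$$
\pi_{i,L}\le F_L(n_L(\kappa^+)+1)\le(1+4/L)\,F_L(n_L(\kappa^+)-2)+\frac4{Lk}.\tag{8}
$$

At most one price of each scale equals $\kappa^+$. The minimality of $\kappa^+$ therefore gives $\sum_LF_L(n_L(\kappa^+)-2)<1$. Multiply (7) by (8) and sum over these scales. Since $\sum_L1/L\le1/2$, we obtain $\sum_i\int p_i\,d\mu\le(1+2/k)B$. Finally, $(1+2/k)(1+4/L)^2\le1+13/L$, because $L\ge4$ and $k\ge8L$. ∎

### B.3 Removing the Shift in Level

**Lemma 4.** *Suppose the data are i.i.d., $2k\le N$ and $S_w<\infty$. Let $r\ge2$ and $1/r+1/r'=1$. For every integer $\Delta$ with $1\le\Delta\le\frac14\sqrt{k/r}$,*

$$
\mathbb E|\widehat C_{w,k-\Delta}(X_N)|\le S_w+C\Delta\sqrt{r/k}\;\|V_w-S_w\|_{r'}.
$$

*Proof.* Generate the calibration scores by applying their quantile function to independent uniform variables. The conditional expected size of $\widehat C_{w,j}$ is then $f(U_{(j)})$, where $U_{(j)}\sim\mathrm{Beta}(j,N-j)$ and $f$ does not depend on $j$. This also holds when there are ties.

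Let $\ell$ be the density of $U_{(k-\Delta)}$ with respect to the law of $U_{(k)}$, evaluated at $U_{(k)}$. Then

$$
\mathbb E|\widehat C_{w,k-\Delta}(X_N)|=\mathbb E[V_w\ell]=S_w+\mathbb E[(V_w-S_w)(\ell-1)].
$$

By Hölder's inequality it suffices to show $\|\ell-1\|_r\le C\tau\sqrt r$, where $\tau=\Delta/\sqrt k$.

Put $\psi(t)=\log\Gamma(k-t)+\log\Gamma(N-k+t)$. The beta integral gives

$$
\log\mathbb E\ell^a=\psi(a\Delta)-\psi(0)-a\big(\psi(\Delta)-\psi(0)\big).
$$

Since $0\le(\log\Gamma)''(x)\le2/x$ for $x\ge1$, we have $0\le\psi''\le8/k$ on $[-k/2,k/2]$. Taylor's formula yields

$$
\mathbb E\ell^a\le e^{8a^2\tau^2}\qquad\text{for }1\le|a|\le k/(2\Delta).
$$

The values $a=2r$ and $a=\pm\sqrt r/\tau$ lie in this range. The first gives $\|\ell\|_{2r}\le e$. The other two give $\mathbb E\exp(\sqrt r\,|\log\ell|/\tau)\le2e^{8r}$. Using $x^{2r}\le(2r/e)^{2r}e^x$ for $x\ge0$, we obtain $\|\log\ell\|_{2r}\le C\tau\sqrt r$. The claim follows from $|\ell-1|\le(1+\ell)|\log\ell|$ and the Cauchy–Schwarz inequality. ∎

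## C Proof of the Theorems

### C.1 Proof of Theorem 1

By exchangeability, the swapped sequence in Algorithm 1 has the law of $(Z_1,\dots,Z_N)$ and is independent of $i$. The miscoverage and the expected size are therefore $1/N$ times the expectations of the two sums in Lemma 3. This proves the coverage claim.

Fix $w$ and $0\le j\le n$. Let $q^*$ be the $(j+1)$-th smallest of all $N$ weighted scores. The rule $h_{w,q^*}$ makes at most $j$ errors, is symmetric in the data, and is contained in $\widehat C_{w,j}$. Hence

$$
\mathbb E\Lambda(j)/N\le\mathbb E|h_{w,q^*}(X_N)|\le\mathbb E|\widehat C_{w,j}(X_N)|.
$$

Apply Lemma 3 with the largest $L\in\mathcal L$ such that $2AL\le\Delta$. Then $L>\Delta/(4A)$ and $\Lambda(k-2AL)\le\Lambda(k-\Delta)$, which gives the size bound. ∎

### C.2 Proof of Theorem 2 and Corollary 1

Let $r\ge2$, and put $\delta_r=\delta\sqrt r$ and $\nu=\|V_w-S_w\|_{r'}$. Since $A\le C\delta\sqrt k$, the interval $[8A,\frac14\sqrt{k/r}]$ is nonempty when $\delta_r\le c$. For every integer $\Delta$ in it, Theorem 1 and Lemma 4 give

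$$
\mathbb E|\widehat C^{\rm HV}(X_N)|\le S_w+\frac{52A}{\Delta}S_w+C\Delta\sqrt{r/k}\;\nu.
$$

Choose the admissible integer closest to the value that balances the last two terms. This gives

$$
\mathbb E|\widehat C^{\rm HV}(X_N)|\le S_w+C\sqrt{\delta_rS_w\nu}+C\delta_r(S_w+\nu),
$$

where the last term accounts for the two endpoints of the interval. Theorem 2 is the case $r=2$.

For Corollary 1(a), take $r=2+\log K$. Since $0\le V_w\le K$,

$$
\nu\le2\|V_w\|_{r'}\le2K^{1/r}S_w^{1/r'}\le2e\max\{S_w,1\},
$$

and the claim follows.

For Corollary 1(b), put $\Delta=\lceil\sqrt{dk\log k/K}\,\rceil$ and $k'=k+\Delta$. Let $A'$ be the value of $A$ for $k'$. The assumption gives $8A'\le\Delta\le k$. Return all $K$ labels with probability $\Delta/k'$, and otherwise run HVCP with $k'$ in place of $k$. By Theorem 1, the miscoverage is at most $(1-\Delta/k')k'/N=k/N$. The expected size is at most $(1+52A'/\Delta)S+K\Delta/k$, which gives the stated bound. ∎

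### C.3 Proof of Theorem 3

**Construction.** Let $D=\lfloor d/2\rfloor$. The covariate $X=(B,\xi)$ is uniform on $[D]\times[0,1]$, and the labels are $0,1,\dots,M$. Fix distinct unit vectors $v_1,\dots,v_M$ in the positive quadrant of $\mathbb R^2$. For $y\ge1$, form $s((b,\xi),y)$ by placing $v_y$ in coordinates $2b-1,2b$ and zero elsewhere, and then adding $\varepsilon\xi$ to every coordinate. Every coordinate of $s(x,0)$ equals $3$.

For $\omega\in[M]^D$, call $\omega_B$ the *planted* label. Under $P_\omega$, the label is nonzero with probability $\beta$, independently of $X$. Given that it is nonzero, it equals $y$ with probability

$$
\frac{1+\gamma\mathbf 1\{y=\omega_B\}}{M+\gamma}.
$$

The parameters $\beta$ and $\gamma$ are chosen below. Let $w_\omega$ be the vector $(v_{\omega_1},\dots,v_{\omega_D})$, padded with a zero if $d$ is odd and normalized to sum to one. These vectors form $\mathcal W$. For small $\varepsilon>0$, the weight $w_\omega$ ranks label $0$ first, the planted labels next and all other labels last, across all covariates. The scores of nonzero labels have a continuous law.

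Draw $\omega$ uniformly and write $w=w_\omega$. Let $m\sim\mathrm{Bin}(n,\beta)$ count the nonzero calibration labels.

**The benchmark.** Define the 1-Lipschitz function

$$
\phi(\theta)=\max\{0,\ \theta/(1+\gamma),\ \theta-\gamma\}.
$$

In units of $\beta/(M+\gamma)$, a planted label has probability $1+\gamma$ and any other nonzero label has probability $1$. The quantile representation in Lemma 4 therefore gives

$$
V_w=\mu(\{0\})+\phi(\Theta),\qquad \Theta=(M+\gamma)\big(1-U_{(k)}/\beta\big).\tag{9}
$$

Given $m\ge k$, we have $U_{(k)}/\beta\sim\mathrm{Beta}(k,m+1-k)$. Given $m<k$, we have $\phi(\Theta)=0$. The law of $V_w$ does not depend on $\omega$, so it suffices to bound the size of $\widehat C$ on average over $\omega$.

**What validity requires.** Conditionally on $m$, define:

- $a_m$, the expected number of nonzero labels in $\widehat C(X_N)$;
- $p_m$, the probability that $\widehat C(X_N)$ contains the planted label;
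- $z_m$, the probability that $\widehat C(X_N)$ omits label $0$.

Conditioning on exactly $m+1$ nonzero labels among all $N$ points gives an exchangeable law. Validity under this law says that

$$
(m+1)\Big(1-\frac{a_m+\gamma p_m}{M+\gamma}\Big)+(n-m)z_{m+1}\le\alpha N,
$$

with $z_{n+1}=0$. Equivalently,

$$
a_m+\gamma p_m\ge\theta_m+\zeta_m,\tag{10}
$$

where

$$
\theta_m=(M+\gamma)\Big(1-\frac{\alpha N}{m+1}\Big),\qquad \zeta_m=(M+\gamma)\frac{n-m}{m+1}z_{m+1}\ge0.
$$

**The planted label is hard to find.** Fix $m$, and let $P$ be the conditional law of the experiment. Let $Q$ be the law obtained by making the nonzero calibration labels in the test block uniform on $[M]$. The $\chi^2$ divergence of one planted label distribution from the uniform distribution is $(M-1)\gamma^2/(M+\gamma)^2\le\gamma^2/M$. Hence $\mathrm{KL}(P\|Q)\le m\gamma^2/(DM)$.

For $0<t<M$, let $E$ be the event that the output contains the planted label and has at most $t$ nonzero labels. Under $Q$ the planted label is uniform and independent of the output, so $Q(E)\le t/M$. Data processing gives $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$. Together with Markov's inequality, this yields

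$$
p_m\le\frac{a_m}t+\frac{m\gamma^2/(DM)+\log2}{\log(M/t)}.\tag{11}
$$

**Part (a).** Use counting measure and take

$$
\beta=\Big(1+\frac6M\Big)\frac kN\le\frac12,\qquad \gamma=\min\Big\{1,\sqrt{\frac{DM\log M}{20k}}\Big\}.
$$

We have $0\le\mathbb E\Theta\le6$. Also $\operatorname{Var}U_{(k)}\le k/N^2$, so the standard deviation of $\Theta$ is at most $2M/\sqrt k\le2$. By (9), $1\le S_w\le9$ and $\sigma_w\le2M/\sqrt k$.

The count $m$ has mean $k+6k/M-\beta$ and variance at most $2k\le2(k/M)^2$. Thus $\mathbb E(m+1-k)_+\le9k/M$. For $m\ge k$, the conditional beta law gives

$$
\mathbb E\big[\,|\Theta-\theta_m|\;\big|\;m\big]\le\frac{2M}k\big(1+\sqrt{m+1-k}\big).
$$

It follows that

$$
S_w\le1+\mathbb E\phi(\theta_m)+8\sqrt{M/k}.\tag{12}
$$

Call $m$ *typical* if it is within $2k/M$ of its mean. By Chebyshev's inequality this has probability at least $1/2$. For typical $m$ we have $m+1\le3k/2$ and $2\le\theta_m\le10$. Write $\theta_m^-=\max\{-\theta_m,0\}$. We claim that

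$$
a_m\ge\phi(\theta_m)+\frac{\zeta_m-\theta_m^-}{M}+\frac\gamma2\,\mathbf 1\{m\text{ is typical}\}.\tag{13}
$$

Since $p_m\le\min\{1,a_m\}$, inequality (10) gives

$$
a_m\ge\phi(\theta_m+\zeta_m)\ge\phi(\theta_m)+\tfrac12(\zeta_m-\theta_m^-)_+.
$$

This proves (13) when $m$ is not typical. For typical $m$ there are two cases.

- If $a_m\le\sqrt M$, then (11) with $t=4\sqrt M$ gives $p_m\le\frac14+\frac{0.1\log M+\log2}{0.5\log M-\log4}\le\frac12$ for $M\ge C$. By (10), $a_m\ge\theta_m+\zeta_m-\gamma/2=\phi(\theta_m)+\zeta_m+\gamma/2$.
- If $a_m>\sqrt M$, then (10) also gives $a_m\ge\zeta_m$. So $a_m\ge(\sqrt M+\zeta_m)/2\ge11+\zeta_m/2$.

In both cases (13) holds.

Next we take expectations in (13). The ratio of consecutive binomial probabilities gives

$$
\mathbb E\zeta_m=(M+\gamma)\frac{1-\beta}\beta\,\mathbb E[z_m\mathbf 1\{m\ge1\}]\ge M\big(\mathbb Ez_m-\mathbb P(m=0)\big).
$$

Since $\mathbb Em\ge k$, the variance bound and Chernoff's inequality give

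$$
\mathbb P(m=0)+\frac{\mathbb E\theta_m^-}M\le\frac4k\,\mathbb E(k-m)_++(2k+1)\,\mathbb P(m<k/2)\le\frac C{\sqrt k}.
$$

Combining these bounds with (12) and (13),

$$
\mathbb E|\widehat C(X_N)|=1-\mathbb Ez_m+\mathbb Ea_m\ge S_w+\frac\gamma4-C\sqrt{M/k}.
$$

The ratio $\sqrt{M/k}/\gamma$ is at most $\max\{M^{-1/2},\sqrt{20/\log M}\}$. For large $M$ the right side is therefore at least $S_w+\gamma/8$. This proves (a).

**Part (b).** Take $d=2$, $M=k=\alpha N$ and a fixed $\gamma>\max\{1,10\rho\}$. Give label $0$ measure zero and every other label measure one. At $m=k$, inequality (10) gives $a_k+\gamma p_k\ge1$. If $a_k\le1$, then (11) with $t=\sqrt k$ gives $\gamma p_k\le1/2$ for large $k$. So $a_k\ge1/2$ in either case, and

$$
\mathbb E|\widehat C(X_N)|\ge\tfrac12\,\mathbb P(m=k).
$$

Given $m=k$, we have $\Theta/(k+\gamma)\sim\mathrm{Beta}(1,k)$. For $k\ge\gamma$, the conditional first and second moments of $\Theta$ are at most $2$ and $8$. Since $\phi(\theta)\le\theta/\gamma+\theta^2/(4\gamma)$ for $\theta\ge0$, equation (9) gives

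$$
S_w\le\frac4\gamma\,\mathbb P(m=k)+M\,\mathbb P(m>k).
$$

For small enough $\beta$, this is at most $(5/\gamma)\,\mathbb P(m=k)$. Hence $\mathbb E|\widehat C(X_N)|\ge\gamma S_w/10>\rho S_w$. ∎

### C.4 Proof of Theorem 4

Let $D=\lfloor d/2\rfloor$, and let $X$ be uniform on $[D]$. The labels are $0,+1,-1$ and $K-3$ extra labels that never occur. Define

$$
s_{b,\pm}(x,y)=-\mathbf 1\{x=b\}\Big(\mathbf 1\{y=\pm1\}+\tfrac12\mathbf 1\{y\text{ is extra}\}\Big),\qquad b\in[D],
$$

and add a zero score if $d$ is odd. At each $x$, the score vector of an extra label is the midpoint of those of $+1$ and $-1$. So any set $h_{w,q}(x)$ that contains both signs has at least $K-1$ labels.

Put $\gamma=\frac1{12}\sqrt{D/k}$ and $a=\alpha(1+\gamma/2)$. For $\omega\in\{\pm1\}^D$, let

$$
P_\omega(Y=\pm1\mid X=b)=a(1\pm\gamma\omega_b),
$$

with the remaining mass on label $0$. Let $w_\omega$ be uniform on the coordinates $(b,-\omega_b)$, $b\in[D]$. These vectors form $\mathcal W$.

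**The benchmark.** Let $T$ count the calibration points with $Y=-\omega_X$. If $T<k$, then $\widehat C_{w_\omega,k}(x)=\{0,\omega_x\}$. Since $k\gamma\ge D/12\ge4$,

$$
\mathbb ET\le(k+1)(1-\gamma/2)\le k(1-\gamma/4).
$$

Chernoff's inequality and $d\ge C\log K$ give $\mathbb P(T\ge k)\le e^{-k\gamma^2/32}\le1/(4K^2)$. Hence $S_{w_\omega}\le2+1/(4K)$ and $\sigma_{w_\omega}\le1/2$.

**A single-weight predictor.** Draw $\omega$ uniformly. Let $\bar\omega$ be the posterior mean of $\omega_{X_N}$ given everything available to the predictor. Unlabeled covariates carry no information about $\omega$. Flipping one coordinate of $\omega$ changes the law of the calibration data by a KL divergence of

$$
\frac nD\,2a\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{16k\gamma^2}D=\frac19.
$$

Given $X_N=b$, the mean of $|\bar\omega|$ is the total variation distance between the laws of the data given $\omega_b=1$ and given $\omega_b=-1$. Convexity and Pinsker's inequality give $\mathbb E|\bar\omega|\le1/4$.

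Let $r$ be the probability that the output contains both signs. Otherwise it omits a label whose posterior probability is at least $a(1-\gamma|\bar\omega|)$. The coverage requirement therefore gives

$$
\alpha\ge a\,(1-r-\gamma/4),\qquad\text{so}\qquad r\ge\frac\gamma{2+\gamma}-\frac\gamma4\ge\frac\gamma7.
$$

For some $\omega$, the expected size is at least $(K-1)\gamma/7\ge cK\sqrt{d/k}$. ∎
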